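# The Query Complexity of Partial Goldstein Stationarity in MPECs with Black-Box Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leader who minimizes a known smooth cost and learns the followers' Lipschitz response through exact queries. In dimension $d$, Fischer and Paccagnan reach Goldstein and partial Goldstein $(\delta,\varepsilon)$-stationarity with $O(d^{3/2}\min\{\delta,\varepsilon\}^{-1}\varepsilon^{-4})$ queries. We first give a method that meets both criteria with $O(d\min\{\delta,\varepsilon\}^{-1}\varepsilon^{-3})$ queries, and the standard criterion with $O(d\delta^{-1}\varepsilon^{-3})$. It needs no globally Lipschitz cost. Unlike the best black-box bound, its leading term does not involve the gradient of the cost in the leader's own variable. Second, we prove that in high dimension every randomized algorithm needs $\Omega(d\varepsilon^{-4}/\log(1/\varepsilon))$ queries to reach partial Goldstein stationarity, however large $\delta$ is. This determines the complexity up to one logarithm for all $\delta\ge\varepsilon$, and shows that the partial notion is strictly harder than the standard one.

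## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), a leader chooses $x\in\mathbb R^d$, the followers settle at an equilibrium $y^*(x)$, and the leader pays $F(x)=f(x,y^*(x))$. Often $f$ is known and smooth, while $y^*$ is non-smooth and can only be observed. Each observation means deploying a decision, such as a set of tolls, so observations are the resource to count.

Fischer and Paccagnan [1] designed the algorithm PZOS for this setting. They also introduced *partial Goldstein stationarity*, which averages Jacobians of $y^*$ over a $\delta$-ball while freezing $\nabla f$ at its center. Their main theorem gives $O(d^{3/2}\min\{\delta,\varepsilon\}^{-1}\varepsilon^{-4})$ queries for this notion and for the standard one.

Two questions remain. First, this bound is worse than what one gets by ignoring the structure of $f$ and running the best black-box method [2]. Can knowledge of $f$ lower the query bound? Second, the standard notion becomes cheaper as $\delta$ grows, while known bounds for the partial notion stop improving at $\delta\approx\varepsilon$. Is this unavoidable? We answer yes to both.

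**C1. A faster method under weaker assumptions.** Theorem 1 improves the bound of [1] by a factor of at least order $\sqrt d/\varepsilon$. Its term proportional to $d$ involves only the sensitivity of the cost through the followers, whereas [2] pays for the full Lipschitz constant of $F$.

**C2. A matching lower bound.** Theorem 2 shows that $\Omega(d\varepsilon^{-4}/\log(1/\varepsilon))$ queries are necessary for the partial notion at every radius, even $\delta=\infty$. The algorithm may know $f$ completely, observe the whole response vector without noise, randomize, and query anywhere.

For $\varepsilon\le\delta\le1$ and unit problem constants, the bounds compare as follows.

| | Goldstein | Partial Goldstein |
|---|---|---|
| Fischer–Paccagnan [1] | $O(d^{3/2}\varepsilon^{-5})$ | $O(d^{3/2}\varepsilon^{-5})$ |
| Theorem 1 | $O(d\delta^{-1}\varepsilon^{-3})$ | $O(d\varepsilon^{-4})$ |
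| Theorem 2 (large $d$) | – | $\Omega(d\varepsilon^{-4}/\log(1/\varepsilon))$ |

Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 states the theorems. Full proofs are in the appendices.

### 1.1 Related Work

**Upper bounds for Goldstein stationarity.** Finite-time guarantees begin with Zhang et al. [3] and, for value queries, Lin et al. [4]. Kornowski and Shamir [2] obtain $O(dL^2\Delta\delta^{-1}\varepsilon^{-3})$ for $L$-Lipschitz objectives with initial gap $\Delta$. They use the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [5], which has since been extended to constrained and composite problems [6, 7]. Combined with Lemma 1 below, [2] already gives the *exponents* in Theorem 1. What that theorem adds is a smaller constant in place of $L$ and the removal of global Lipschitz continuity.

**Partially known objectives.** Jiang and Bolognani [8] analyze a related Frank–Wolfe method, with leading complexity $d^{3/2}\varepsilon^{-5}$. Chayti, Mirrokni and Jaggi [9] study a stochastic variant without Goldstein guarantees.

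**Lower bounds.** Kornowski [10] proves $\Omega(\delta^{-1}\varepsilon^{-3})$ for zero-respecting first-order methods. Xia and Yuan [11] prove $\Omega(d\delta^{-1}\varepsilon^{-3})$ for *stochastic* values. For exact values they obtain $\Omega(d\delta^{-1}\varepsilon^{-1})$, and $\Omega(d\varepsilon^{-2})$ for smooth stationarity. All these Goldstein bounds decay as $\delta$ grows. We know of no earlier lower bound specific to the partial notion.

Our construction hides a chain in random directions, following Nemirovski [12] and Carmon et al. [13]. As in [11], each link requires locating a new hidden center. For convex problems with exact values, near-optimal bounds are due to Kerger [14] and to Zhang, Zhang, Qi and Lin [15]. Our Lemma 7 is a version of the key estimate of [15] that allows adaptive offsets. It follows their posterior-mean strategy, with a different proof of the central inequality.

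## 2 Problem Formulation

The response $y^*(x)$ is the unique $y$ in a closed convex set $\mathcal Y\subseteq\mathbb R^{d_y}$ with $\langle\mathcal A(x,y),y'-y\rangle\ge0$ for all $y'\in\mathcal Y$. As in [1], regularity is imposed on $y^*$ and not on $\mathcal A$. Every Lipschitz map is such a response: take $\mathcal Y=\mathbb R^{d_y}$ and $\mathcal A(x,y)=y-y^*(x)$.

Write $\Gamma(x)=(x,y^*(x))$, so that $F=f\circ\Gamma$. An algorithm is a measurable, possibly randomized, adaptive rule. It knows $f$ and the constants below, and a query at $x$ returns $y^*(x)$.

**Assumption 1 (Initial gap).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Regularity).**

1. $\nabla f$ is $L_g$-Lipschitz and $y^*$ is $L_y$-Lipschitz.
2. At every $z$ within distance $\delta$ of $\{F\le F(x_0)\}$, we have $\|\nabla_yf(\Gamma(z))\|\le L_f$ and $\|\nabla_xf(\Gamma(z))\|\le L_x$. The value $L_x=\infty$ is allowed.

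The setting of [1] is the special case in which $f$ is globally $L_f$-Lipschitz. That case excludes the toll objective $\lambda\|x\|^2-\langle x,y\rangle$ with $\lambda>0$. Assumption 2 covers it whenever the flows are bounded and Lipschitz, because the sublevel sets are then bounded. Throughout,
$$G=L_fL_y,\qquad H=L_g(1+L_y^2).$$

## 3 An Optimistic Partial Zeroth-Order Algorithm

We keep the estimator of [1]. For $v$ uniform on the unit sphere, let
$$g(z,v)=\nabla_xf(\Gamma(z))+\frac d{2\nu}\big\langle\nabla_yf(\Gamma(z)),\,y^*(z+\nu v)-y^*(z-\nu v)\big\rangle\,v.\tag{1}$$
We feed it to the conversion of [5], run with an optimistic online learner [16]. The known partial gradient serves as the learner's hint, so only its variation over one short step enters the regret. A descent test keeps each epoch near the initial sublevel set. Below, $\Pi$ is the projection onto the unit ball.

> **Algorithm 1.** *Input:* $x_0$, radii $\mu,\nu$, step size $\eta$, integers $K,m$.
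>
> Set $\bar x_0=x_0$ and $s=\mu/(2m)$. For $k=0,\dots,K-1$:
>
> 1. Set $x_1=\bar x_k$ and $\hat u_1=0$.
> 2. For $t=1,\dots,m$:
>    - Set $h_t=\nabla_xf(\Gamma(x_t))$ and $u_t=\Pi(\hat u_t-\eta h_t)$.
>    - Draw $\omega_t$ uniformly from $[0,1]$ and $v_t$ uniformly from the sphere.
>    - Set $z_t=x_t+\omega_tsu_t$ and $g_t=g(z_t,v_t)$.
>    - Set $\hat u_{t+1}=\Pi(\hat u_t-\eta g_t)$ and $x_{t+1}=x_t+su_t$.
> 3. Set $\bar x_{k+1}=x_{m+1}$ if $F(x_{m+1})<F(\bar x_k)$, and $\bar x_{k+1}=\bar x_k$ otherwise.
>
> *Output:* $\hat x$, drawn uniformly from $\bar x_0,\dots,\bar x_{K-1}$.

The algorithm makes $K(4m+1)$ queries.

## 4 Main Result

**Goldstein stationarity.** For a matrix $M\in\mathbb R^{d_y\times d}$, put
$$\mathcal D(x,M)=\nabla_xf(\Gamma(x))+M^\top\nabla_yf(\Gamma(x)).$$
Let $\partial y^*$ be the Clarke Jacobian. The chain rule [17, Thm. 2.6.6] gives $\partial F(x)=\{\mathcal D(x,M):M\in\partial y^*(x)\}$. The standard and partial Goldstein subdifferentials are
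$$\partial^{\rm G}_\delta F(x)=\operatorname{conv}\{\mathcal D(z,M):\|z-x\|\le\delta,\ M\in\partial y^*(z)\},$$
$$\partial^{\rm P}_\delta F(x)=\operatorname{conv}\{\mathcal D(x,M):\|z-x\|\le\delta,\ M\in\partial y^*(z)\}.$$

**Definition 1** ([1, 3])**.** Let $r^{\rm G}_\delta(x)$ and $r^{\rm P}_\delta(x)$ be the distances from $0$ to these sets. The point $x$ is $(\delta,\varepsilon)$-Goldstein stationary if $r^{\rm G}_\delta(x)\le\varepsilon$. It is $(\delta,\varepsilon)$-partial Goldstein stationary if $r^{\rm P}_\delta(x)\le\varepsilon$.

Both residuals are nonincreasing in $\delta\in(0,\infty]$. At small radii they nearly agree.

**Lemma 1.** If $\|M\|\le L_y$, then $\|\mathcal D(x,M)-\mathcal D(z,M)\|\le H\|x-z\|$. Consequently $|r^{\rm G}_\mu(x)-r^{\rm P}_\mu(x)|\le H\mu$.

*Proof.* The norm of $[I\ \ M^\top]$ and the Lipschitz constant of $\Gamma$ are each at most $\sqrt{1+L_y^2}$, which gives the first claim. Clarke Jacobians of $y^*$ have norm at most $L_y$. The second claim follows by comparing convex combinations with the same weights and matrices. ∎

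**Theorem 1 (Convergence of Algorithm 1).** Suppose Assumptions 1 and 2 hold, $\varepsilon\le G$, and the radius $\mu$ chosen below satisfies $\mu\varepsilon\le\Delta$. Run Algorithm 1 with the parameters (2) of Appendix A.

- **Both notions at once.** With $\mu=\min\{\delta,\varepsilon/(2H)\}$, we have $\mathbb E\max\{r^{\rm G}_\delta(\hat x),r^{\rm P}_\delta(\hat x)\}\le\varepsilon$. The number of queries is
$$O\!\left(dG^2\Delta\Big(\frac1{\delta\varepsilon^3}+\frac H{\varepsilon^4}\Big)\right).$$
- **Goldstein stationarity.** With $\mu=\delta$, we have $\mathbb E\,r^{\rm G}_\delta(\hat x)\le\varepsilon$. The number of queries is
$$O\!\left(\frac{dG^2\Delta}{\delta\varepsilon^3}+\min\Big\{\frac{H^{2/3}\Delta}{\delta^{1/3}\varepsilon^{5/3}},\ \frac{L_x^2\Delta}{\delta\varepsilon^3}\Big\}\right).$$

The implied constants are universal.

The bound of [2] has the Lipschitz constant of $F$ in place of $G$. That constant can be as large as $L_x+G$, or infinite.

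**Theorem 2 (Lower bound at every radius).** There are universal constants $c_1,C_1>0$ with the following property. Let $L_f,L_g,L_y,\Delta>0$ and $B=\min\{L_gL_y^2\Delta,\ G^2\}$. Suppose that $d\ge2$,
$$\varepsilon^2\le c_1B\qquad\text{and}\qquad \frac d{\ln d}\ge C_1\frac{G^2B^2}{\varepsilon^6}.$$
Then there is a globally $L_f$-Lipschitz cost $f$ with $L_g$-Lipschitz gradient and $d_y\le d$ such that the following holds. For every randomized algorithm making at most
$$c_1\,\frac{dG^2B}{\varepsilon^4\ln(G/\varepsilon)}$$
queries, some $L_y$-Lipschitz response satisfying Assumption 1 at $x_0=0$ makes its output obey
$$\mathbb P\big(r^{\rm P}_\infty(\hat x)>2\varepsilon\big)\ge3/4.$$
In particular, $\mathbb E\,r^{\rm P}_\delta(\hat x)>\varepsilon$ for every $\delta>0$.

The hard instances satisfy the original assumptions of [1]. When $L_y\ge1$, $L_g\Delta\le L_f^2$ and $\delta\ge\varepsilon/(2H)$, the two theorems match in every parameter, up to the factor $\ln(G/\varepsilon)$. At smaller radii the two residuals differ by at most $\varepsilon/2$, by Lemma 1.

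**Proof sketch of Theorem 2.** We take $T$ levels of $N$ hidden vectors each. For unit constants, $T$ and $N$ are of order $\varepsilon^{-2}$.

**Step 1: The instance** (Appendix B.1). One coordinate of the response contains a maximum over all hidden vectors. The normalized sum of the vectors of level $j$ leads from a checkpoint $b_{j-1}$ to the next checkpoint $b_j$.

**Step 2: Stationary points lie at the last checkpoint** (Appendix B.2). At infinite radius, Jacobians from anywhere can be mixed, so locality gives no control. Instead, each hidden vector carries a tag, and the tags cancel only under nearly uniform weights within each level. The frozen gradient of $f$ then forces the weights onto a single level and rules out every level but the last.

**Step 3: Each level is expensive** (Appendix B.3). With high probability, later levels have no effect on the response until the current checkpoint is found. Finding it takes order $dN/\ln N$ queries.

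**Step 4: The costs add up** (Appendix B.4). A simulation argument gives order $dNT/\ln N$ queries in total, and rescaling finishes the proof.

**Limitations.** A logarithmic gap remains. The lower bound needs $d$ polynomially large in $1/\varepsilon$, uses $d_y$ comparable to $d$, and stops growing with $\Delta$ beyond $L_f^2/L_g$. It does not match Theorem 1 when $\delta\ll\varepsilon/H$. Additional structure in the followers' problem may permit faster rates. We report no experiments.

## References

[1] M. Fischer and D. Paccagnan. Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs. arXiv:2605.16685, 2026.

[2] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR* 25(122), 2024.

[3] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

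[4] T. Lin, Z. Zheng and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

[5] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[6] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[7] M. Li, T. Tsuchiya and K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.

[8] Z. Jiang and S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021, 2026.

[9] E. M. Chayti, A. Mirrokni and M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.

[10] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

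[11] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[12] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[13] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[14] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[15] H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[16] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[17] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[18] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18(52), 2017.

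[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[21] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

# Technical Appendices

## A Proof of Theorem 1

We first relate the estimator to a smoothing of $F$, then bound the progress of one epoch.

### A.1 Smoothing and Estimator Properties

For a locally Lipschitz function $\phi$, let $\phi_\nu(z)=\mathbb E\phi(z+\nu u)$, with $u$ uniform in the unit ball. Let $\zeta=\frac d{2\nu}(\phi(z+\nu v)-\phi(z-\nu v))v$. We use two known facts.

- The function $\phi_\nu$ is $C^1$, and $\nabla\phi_\nu(z)=\mathbb E\nabla\phi(z+\nu u)=\mathbb E\zeta$. This vector lies in the $\nu$-Goldstein subdifferential of $\phi$ at $z$ [4]. These statements are local, so local Lipschitz continuity suffices.
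- If $\phi$ is $L$-Lipschitz, then $\mathbb E\|\zeta\|^2\le k_2dL^2$ for a universal constant $k_2$ [18, Lem. 10].

Put $\sigma^2=k_2dG^2$.

**Lemma 2.** If $\|\nabla_yf(\Gamma(z))\|\le L_f$, then:

1. $\mathbb E\|g(z,v)-\nabla_xf(\Gamma(z))\|^2\le\sigma^2$;
2. $\|\mathbb Eg(z,v)-\nabla F_\nu(z)\|\le H\nu$;
3. $|F_\nu(z)-F(z)|\le G\nu+H\nu^2/2$.

*Proof.* Apply the two facts to the $G$-Lipschitz function $\phi=\langle\nabla_yf(\Gamma(z)),y^*(\cdot)\rangle$. This gives item 1, and also $\mathbb Eg(z,v)=\mathbb E\,\mathcal D(z,Jy^*(z+\nu u))$, where $J$ denotes the Jacobian. Since $\nabla F_\nu(z)=\mathbb E\,\mathcal D(z+\nu u,Jy^*(z+\nu u))$, Lemma 1 gives item 2.

By smoothness of $f$, the difference $F(z+\nu u)-F(z)$ is within $H\nu^2/2$ of
$$\nu\langle\nabla_xf(\Gamma(z)),u\rangle+\big(\phi(z+\nu u)-\phi(z)\big).$$
The first term has mean zero and the second is at most $G\nu$ in absolute value. ∎

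The next lemma is the usual optimistic regret bound [16].

**Lemma 3.** In every epoch,
$$\sum_t\langle g_t,u_t\rangle+\Big\|\sum_tg_t\Big\|\le\frac1{2\eta}+\frac\eta2\sum_t\|g_t-h_t\|^2.$$

*Proof.* For $\|u\|\le1$, the two projections and Young's inequality give
$$\begin{aligned}
2\eta\langle g_t,\hat u_{t+1}-u\rangle&\le\|\hat u_t-u\|^2-\|\hat u_{t+1}-u\|^2-\|\hat u_{t+1}-\hat u_t\|^2,\\
2\eta\langle h_t,u_t-\hat u_{t+1}\rangle&\le\|\hat u_{t+1}-\hat u_t\|^2-\|u_t-\hat u_{t+1}\|^2,\\
2\eta\langle g_t-h_t,u_t-\hat u_{t+1}\rangle&\le\eta^2\|g_t-h_t\|^2+\|u_t-\hat u_{t+1}\|^2.
\end{aligned}$$
Add these, sum over $t$, and maximize over $u$. ∎

### A.2 Convergence to Goldstein Stationary Points

Given $\mu\le\delta$, choose
$$\begin{gathered}
K=\Big\lceil\frac{16\Delta}{\mu\varepsilon}\Big\rceil,\qquad m=\Big\lceil\frac{256\sigma^2}{\varepsilon^2}+\min\Big\{\Big(\frac{8H\mu}\varepsilon\Big)^{2/3},\Big(\frac{32L_x}\varepsilon\Big)^2\Big\}\Big\rceil,\\
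\nu=\min\Big\{\frac\mu2,\frac\varepsilon{24H+32G/\mu}\Big\},\qquad S=\sigma+\min\{Hs,2L_x\},\qquad\eta=\frac1{S\sqrt m}.
\end{gathered}\tag{2}$$

*Proof of Theorem 1.* Fix an epoch and condition on the past. Step 3 of the algorithm ensures $F(\bar x_k)\le F(x_0)$. All $x_t$ and $z_t$ lie within $\mu/2$ of $\bar x_k$, so Assumption 2 and Lemma 2 apply to them.

*Regret.* We have $\|\nabla_xf(\Gamma(z_t))-h_t\|\le\min\{Hs,2L_x\}$. Hence $\mathbb E\|g_t-h_t\|^2\le S^2$, and Lemma 3 yields
$$\mathbb E\sum_t\langle g_t,u_t\rangle\le S\sqrt m-\mathbb E\Big\|\sum_tg_t\Big\|.$$
Since $\nu\le\mu/2$, the average of the vectors $\nabla F_\nu(z_t)$ lies in $\partial^{\rm G}_\mu F(\bar x_k)$. By Lemma 2, $g_t-\nabla F_\nu(z_t)$ is a martingale difference with second moment at most $\sigma^2$, plus a term of norm at most $H\nu$. Therefore
$$\mathbb E\Big\|\sum_tg_t\Big\|\ge m\,r^{\rm G}_\mu(\bar x_k)-\sigma\sqrt m-mH\nu.$$

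*Descent.* The point $z_t$ is uniform on $[x_t,x_{t+1}]$, so
$$\mathbb E[F_\nu(x_{t+1})-F_\nu(x_t)]=s\,\mathbb E\langle\nabla F_\nu(z_t),u_t\rangle\le s\,\mathbb E\langle g_t,u_t\rangle+sH\nu.$$
Sum over $t$, apply item 3 of Lemma 2 at both ends, and use $F(\bar x_{k+1})\le F(x_{m+1})$. This gives
$$\mathbb E[F(\bar x_{k+1})-F(\bar x_k)]\le\frac\mu2\Big(-r^{\rm G}_\mu(\bar x_k)+\frac{2S}{\sqrt m}+2H\nu\Big)+2G\nu+H\nu^2.$$
Telescoping over $k$ and substituting (2),
$$\mathbb E\,r^{\rm G}_\mu(\hat x)\le\frac{2\Delta}{\mu K}+\frac{2S}{\sqrt m}+\nu\Big(3H+\frac{4G}\mu\Big)\le\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon8=\frac\varepsilon2.$$

*Choice of $\mu$.* Taking $\mu=\delta$ proves the second guarantee. For the first, Lemma 1 gives
$$\max\{r^{\rm G}_\delta,r^{\rm P}_\delta\}\le r^{\rm G}_\mu+H\mu\le r^{\rm G}_\mu+\varepsilon/2,$$
and in this case $m=O(dG^2/\varepsilon^2)$. Evaluating $K(4m+1)$ gives both query counts. ∎

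## B Proof of Theorem 2

We work with a normalized instance and rescale it at the end. Fix integers $N\ge2$ and $1\le T\le N$, and let $D=\lfloor d/3\rfloor$. Assume that
$$D\ge2\qquad\text{and}\qquad D\ge C_0T^2N\ln D\tag{3}$$
for a sufficiently large universal constant $C_0$. Set
$$\gamma=\frac{10^{-5}}{T\sqrt N},\qquad\kappa=5\gamma\sqrt N,\qquad R=21\sqrt N,\qquad Q=\Big\lfloor\frac{10^{-4}DN}{\ln N}\Big\rfloor.$$
Unless stated otherwise, $j$ and $k$ range over $\{1,\dots,T\}$, and $i$ over $\{1,\dots,N\}$.

### B.1 The Hard Instance and Its Regularity

Split $x=(a,b,c)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^{d-2D}$. Draw three independent families:

- a uniformly random orthonormal family $w_1,w_1',\dots,w_T,w_T'$ in $\mathbb R^D$;
- independent vectors $v_{j,i}\sim\mathcal N(0,I_D/D)$;
- a uniformly random orthonormal family of *tags* $\tau_{j,i}$ in $\mathbb R^{d-2D}$.

*Level $j$* consists of the vectors with first index $j$. Let $V$ be the matrix with columns $v_{j,i}$. Call the draw *regular* if all $TN$ singular values of $V$ lie in $[1/2,2]$. For a universal constant $C$, they are all within $C(\sqrt{TN}+t)/\sqrt D$ of $1$ with probability at least $1-2e^{-t^2}$ [19, Thm. 4.6.1]. By (3), the draw is regular with probability at least $0.99$.

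Define $\bar v_j=N^{-1/2}\sum_iv_{j,i}$ and the *checkpoints* $b_0=0$, $b_j=\bar v_1+\dots+\bar v_j$. Put $W_j=\operatorname{span}(w_1,\dots,w_j)$ and
$$\ell_{j,i}=\Big(w_j-w_j',\ -\sqrt Nv_{j,i},\ \sqrt N\big(\tau_{j,i}-\tfrac1N\textstyle\sum_{i'}\tau_{j,i'}\big)\Big),$$
$$\ell_j=\tfrac1N\textstyle\sum_i\ell_{j,i}=(w_j-w_j',\,-\bar v_j,\,0).$$
The response is built from the following functions:
$$\begin{aligned}
Y(x)&=\max_{j,i}\ \big\{\langle\ell_1+\dots+\ell_{j-1}+\ell_{j,i},\,x\rangle+(T-j)\kappa\|x\|\big\},\\
\psi(a)&=\gamma\min_j\,(1+j/T)\operatorname{dist}(a,W_j),\\
q_k(x)&=\operatorname{sgn}\langle w_k,a\rangle\cdot\big(|\langle w_k,a\rangle|-\psi(a)\big)_+,\\
p_k(x)&=\max\Big\{\min\big\{1,\,2(\langle w_k',a\rangle-\psi(a))_+\big\},\ \big(1-4\|b-b_{k-1}\|\big)_+\Big\},\\
\xi(x)&=\Big(a-\textstyle\sum_k(q_k(x)+p_k(x))w_k,\ b\Big)\in\mathbb R^{2D}.
\end{aligned}$$
Note that $p_k(x)\in[0,1]$.

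In any dimension, let $\Phi(u)=\max_{\|v\|\le R}\{\langle v,u\rangle-\|v\|^2/2\}$ be the Huber function. Its gradient is the projection onto the ball of radius $R$. The instance is
$$y^*(x)=\Big(\frac{Y(x)-\sum_kq_k(x)}{\sqrt N},\ \xi(x),\ p(x)\Big),$$
$$f\big(x,(y_1,y_2,y_3)\big)=\sqrt N\,y_1+\Phi(y_2)-\Phi(y_3).$$
The cost $f$ does not depend on the draw, and $d_y=1+2D+T\le d$.

**Lemma 4.** The cost $f$ is $30\sqrt N$-Lipschitz and has a $1$-Lipschitz gradient. For a regular draw, the maps $Y,q,p,y^*$ have Lipschitz constants at most $6\sqrt N,\,2,\,5,\,13$ respectively, and $F(0)-\inf F\le4T$.

*Proof.* We have $\|\nabla f\|^2\le N+2R^2\le900N$, and projections are nonexpansive.

Regularity gives $\|\ell_1+\dots+\ell_j\|^2\le6T$ and $\|\ell_{j,i}\|^2\le2+5N\le6N$. Since $T\kappa=5\cdot10^{-5}$, the bound for $Y$ follows. The function $\psi$ is $2\gamma$-Lipschitz, so $q$ has constant at most $1+2\gamma\sqrt T\le3/2$.

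In the same way, the first arguments of the maxima defining $p$ form a $3$-Lipschitz vector. The second arguments form a $4$-Lipschitz vector, because distinct checkpoints are at least $1/2$ apart and so at most one entry is nonzero at any point. Thus $p$ has constant at most $\sqrt{3^2+4^2}=5$. The three blocks of $y^*$ then have constants at most $8$, $8$ and $5$, and $\sqrt{153}<13$.

At the origin, $Y=0$, $q=0$ and $\|\xi\|=\|p\|$, so $F(0)=0$. Averaging the terms of $Y$ with $j=T$ gives $Y(x)\ge\langle\sum_k\ell_k,x\rangle$. Hence
$$Y(x)-\sum_kq_k(x)\ge\Big\langle\sum_k\ell_k,(\xi(x),0)\Big\rangle+\sum_kp_k(x)\ge-\sqrt{6T}\,\|\xi(x)\|.$$
Since $\sqrt{6T}\le R$, we have $\Phi(\xi)\ge\sqrt{6T}\|\xi\|-3T$. Also $\Phi(p)\le T/2$. Therefore $F\ge-4T$. ∎

### B.2 Location of Partial Goldstein Stationary Points

**Lemma 5.** For a regular draw, $r^{\rm P}_\infty(x)\le1/100$ implies $\|b-b_T\|<1/4$.

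*Proof.* Write $\xi=\xi(x)$ and $p_k=p_k(x)$. Let $\rho=\nabla\Phi(\xi)=\omega\xi$, where $\omega=R/\max\{R,\|\xi\|\}$, and let $\rho_k=\langle(w_k,0),\rho\rangle$.

The frozen gradient is $\nabla_yf=(\sqrt N,\rho,-p)$, and $\nabla_xf=0$. By the chain rule, $\partial^{\rm P}_\infty F(x)=\operatorname{conv}\bigcup_z\partial\phi(z)$, where
$$\phi(z)=\langle(\rho,0),z\rangle+Y(z)-\sum_k(1+\rho_k)\,q_k(z)-\sum_k(\rho_k+p_k)\,p_k(z).\tag{4}$$

**Step 1: $\|\xi\|\le R$.** By the definitions,
$$|\langle(w_k,0),\xi\rangle+p_k|=|\langle w_k,a\rangle-q_k(x)|\le\psi(a)\le2\gamma\operatorname{dist}(a,W_T)\le2\gamma\|\xi\|.\tag{5}$$
Thus $|\rho_k+\omega p_k|\le2\gamma R\le1$, and both $|1+\rho_k|$ and $|\rho_k+p_k|$ are at most $2$. By Lemma 4, the last three terms of (4) together have Lipschitz constant at most $6\sqrt N+4\sqrt T+10\sqrt T\le20\sqrt N$. If $\|\xi\|>R$, then $\|\rho\|=21\sqrt N$ and so $r^{\rm P}_\infty(x)\ge\sqrt N$, a contradiction.

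Hence $\rho=\xi$. With $e=2\gamma R\sqrt T\le5\cdot10^{-4}$, inequality (5) gives
$$\|(\rho_k+p_k)_k\|\le e,\qquad\sqrt T\,\psi(a)\le e.\tag{6}$$

**Step 2: Form of a small subgradient.** The following hold at almost every $z$.

- $\nabla Y(z)$ is the gradient of an active term. It is therefore within $T\kappa$ of some $\ell_1+\dots+\ell_{j-1}+\ell_{j,i}$.
- $\nabla q_k(z)$ is within $2\gamma$ of $(w_k,0,0)$ if $q_k(z)\ne0$, and is zero otherwise.
- The last sum in (4) has gradient of norm at most $5e$.

The resulting errors in $\nabla\phi(z)$ total at most $T\kappa+4T\gamma+5e<1/300$.

The Clarke subdifferential is the convex hull of limits of gradients taken outside any prescribed null set [17, Thm. 2.5.1]. Put $\chi=1/60$, which exceeds $1/100+1/300$. Then there are a probability vector $(\alpha_{j,i})$ and numbers $\theta_k\in[0,1]$ such that
$$g=(\xi,0)+\sum_{j,i}\alpha_{j,i}(\ell_1+\dots+\ell_{j-1}+\ell_{j,i})-\sum_k(1+\rho_k)\theta_k\,(w_k,0,0)$$
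satisfies $\|g\|\le\chi$. Define
$$\beta_k=\sum_{j\ge k}\sum_i\alpha_{j,i},\qquad\tilde\alpha_{j,i}=\sqrt N\Big(\alpha_{j,i}-\frac1N\sum_{i'}\alpha_{j,i'}\Big).$$
Note that $1=\beta_1\ge\dots\ge\beta_T\ge0$.

**Step 3: The components of $g$.** The third block of $g$ is $\sum\tilde\alpha_{j,i}\tau_{j,i}$, so $\|\tilde\alpha\|\le\chi$. The second block is $b-\sum_k\beta_k\bar v_k-V\tilde\alpha$, so
$$\Big\|b-\sum_k\beta_k\bar v_k\Big\|\le3\chi.\tag{7}$$
The components along the vectors $w_k'$ give
$$\|(\langle w_k',a\rangle-\beta_k)_k\|\le\chi.\tag{8}$$
The component along $w_k$ is $g_k=\rho_k+\beta_k-(1+\rho_k)\theta_k$. Rearranging,
$$p_k-\beta_k=-g_k+(1-\theta_k)(\rho_k+p_k)-\theta_k(1-p_k)\le|g_k|+|\rho_k+p_k|.$$
By (6),
$$\|(p-\beta)_+\|\le\chi+e.\tag{9}$$

**Step 4: The weights concentrate on the last level.** The definition of $p_k$ implies
$$p_k\ge\min\{1,2\beta_k\}-2|\langle w_k',a\rangle-\beta_k|-2\psi(a).$$
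Moreover, $\min\{1,2\beta_k\}-\beta_k=\min\{\beta_k,1-\beta_k\}$. Using (6), (8) and (9),
$$\|(\min\{\beta_k,1-\beta_k\})_k\|\le3\chi+3e\le4\chi.$$
Let $j$ be the last index with $\beta_j\ge1/2$. Since $\beta$ is nonincreasing, it lies within $4\chi$ of the indicator vector of $\{1,\dots,j\}$. By (7) and regularity, $\|b-b_j\|\le3\chi+8\chi=11\chi$.

Suppose $j<T$. Then $p_{j+1}\ge1-44\chi$ and $\beta_{j+1}\le4\chi$. This gives $p_{j+1}-\beta_{j+1}\ge12\chi$, contradicting (9). So $j=T$, and $11\chi<1/4$. ∎

### B.3 Information Revealed by the Response

Define the *truncated response* $y^{(j)}$ by restricting the maximum in $Y$ and the minimum in $\psi$ to levels at most $j$, and setting $q_k=p_k=0$ for $k>j$. It depends only on levels $1,\dots,j$. Moreover, $y^{(j)}(x)$ depends on $v_{j,1},\dots,v_{j,N}$ only through $\max_i\langle\ell_{j,i},x\rangle$.

Call $x$ *$j$-blind* if, for all $k>j$ and all $i$,
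$$|\langle w_k,a\rangle|,\ |\langle w_k',a\rangle|\le\gamma\operatorname{dist}(a,W_j),$$
$$|\langle v_{k,i},b\rangle|\le\gamma\|b\|,\qquad|\langle\tau_{k,i},c\rangle|\le\gamma\|c\|,\qquad\|b-b_k\|\ge1/4.$$

**Lemma 6.**

1. If $x$ is $j$-blind and $\|b-b_j\|\ge1/4$, then $y^*(x)=y^{(j)}(x)$.
2. Given levels $1,\dots,j$, a fixed $x$ fails to be $j$-blind with probability at most $9De^{-\gamma^2D/4}$.

*Proof.* (1) For $k>j$, Pythagoras' theorem gives $\operatorname{dist}(a,W_k)\ge(1-(k-j)\gamma^2)\operatorname{dist}(a,W_j)$. Since $2\gamma^2\le1/T$,
$$(1+k/T)\big(1-(k-j)\gamma^2\big)\ge1+j/T.$$
So the minimum in $\psi$ is attained at a level at most $j$, and $\psi(a)\ge\gamma\operatorname{dist}(a,W_j)$. It follows that $q_k(x)=p_k(x)=0$ for $k>j$.

For $k>j$ we also have $|\langle\ell_{k,i},x\rangle|\le(2+3\sqrt N)\gamma\|x\|\le\kappa\|x\|$, and the same bound holds for $\ell_k$. Every term of $Y$ from a level above $j$ is therefore at most
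$$\langle\ell_1+\dots+\ell_j,x\rangle+(T-j)\kappa\|x\|.$$
This is the average of the terms of level $j$, so the later terms can be dropped.

(2) For $u$ uniform on the unit sphere of an $n$-dimensional space and $z$ in that space, $\mathbb P(|\langle u,z\rangle|>\gamma\|z\|)\le2e^{-n\gamma^2/2}$ [20, Lem. 2.2]. Conditionally, each later $w_k$, $w_k'$ and $\tau_{k,i}$ is uniform on the sphere of a subspace of dimension at least $D/2$. For $w_k$ and $w_k'$, this subspace is orthogonal to $W_j$. The vectors $v_{k,i}$ obey the Gaussian tail bound. So each of the at most $4TN\le4D$ inner-product conditions fails with probability at most $2e^{-\gamma^2D/4}$.

Finally, $\bar v_k\sim\mathcal N(0,I/D)$ is independent of the earlier levels. For any fixed $z$,
$$\mathbb P(\|\bar v_k-z\|<1/4)\le e^{3D/32}\,\mathbb Ee^{-\frac32D\|\bar v_k-z\|^2}\le e^{3D/32}2^{-D}\le e^{-D/2}.$$
Apply this with $z=b-b_{k-1}$ and take a union bound. ∎

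The next lemma bounds the progress within one level. The product posterior in its Step 1 and the concentration argument in its Step 3 follow [15].

**Lemma 7.** Let $v_1,\dots,v_N\sim\mathcal N(0,I_D/D)$ be independent, and let $\bar v=N^{-1/2}\sum_iv_i$. A deterministic procedure adaptively submits $Q$ pairs $(u_t,o_t)\in\mathbb R^D\times\mathbb R^N$ and receives $\max_i\{o_{t,i}+\langle v_i,u_t\rangle\}$. It then lists $Q$ points. Under (3), the probability that some listed point is at distance less than $1/4$ from $\bar v$ is at most $1/20$.

*Proof.* Let $X=(X_1,\dots,X_N)=\sqrt D\,(v_1,\dots,v_N)$, a standard Gaussian vector. Let $\mathcal F$ be generated by the transcript consisting of the answers and the smallest maximizing index at each query.

**Step 1: The posterior is a product.** For $\iota\in\{1,\dots,N\}^Q$, define the *forced run* by answering query $t$ with $o_{t,\iota_t}+\langle v_{\iota_t},u_t\rangle$, whether or not this is the maximum. This run makes adaptive linear measurements of $X$, each involving one block. Given its answers, the blocks are independent standard Gaussians on affine subspaces.

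The true index sequence equals $\iota$ exactly when $\iota_t$ is the smallest maximizer at every step of the forced run, and then the two runs coincide. Given the forced answers, this event is a system of linear inequalities, each involving one block. Hence, given $\mathcal F$, the blocks are independent. Each is a standard Gaussian on an affine subspace, conditioned on a convex set.

**Step 2: The posterior mean is small.** Let $\hat X=\mathbb E[X\mid\mathcal F]$, and let $U$ be a unit vector with $\hat X=\|\hat X\|U$, chosen as a Borel function of the transcript. By Jensen's inequality, $\mathbb E\|\hat X\|^2\le\mathbb E\langle U,X\rangle^2$.

In each forced run, evaluate this function on the forced transcript and treat the result as one more measured direction. Let $Z_\iota$ be the squared norm of the projection of $X$ onto the span of the $Q+1$ directions. By Gram–Schmidt, $Z_\iota$ is stochastically dominated by a chi-squared variable with $Q+1$ degrees of freedom. Thus $\mathbb Ee^{Z_\iota/4}\le2^{(Q+1)/2}$. Since $\langle U,X\rangle^2\le\max_\iota Z_\iota$,
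$$\mathbb E\|\hat X\|^2\le4\ln\big(N^Q\,2^{(Q+1)/2}\big)\le8Q\ln N.$$

For $i\ne i'$, conditional independence gives $\mathbb E\langle\hat X_i,\hat X_{i'}\rangle=\mathbb E\langle X_i,X_{i'}\rangle=0$. So $\hat v=\mathbb E[\bar v\mid\mathcal F]$ satisfies
$$\mathbb E\|\hat v\|^2=\frac{\mathbb E\|\hat X\|^2}{ND}\le8\cdot10^{-4}.$$
By Markov's inequality, $\mathbb P(\|\hat v\|>1/4)\le0.013$.

**Step 3: The residual concentrates.** A standard Gaussian with any mean, conditioned on a convex set, has covariance at most the identity [21]. Exponential tilts of such a law have the same form, so its centered one-dimensional marginals are $1$-subgaussian. By Step 1, every $\mathcal F$-measurable unit vector $u$ satisfies
$$\mathbb P\big(\langle u,\bar v-\hat v\rangle\ge0.45\mid\mathcal F\big)\le e^{-D/10}.$$

By Chebyshev's inequality, $\mathbb P(\|\bar v\|<3/4)\le11/D$. Suppose $\|\bar v\|\ge3/4$, $\|\hat v\|\le1/4$, and a listed point $z$ has $\|z-\bar v\|<1/4$. Then $z\neq0$ and
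$$\langle z,\bar v\rangle\ge\tfrac12\big(\|z\|^2+\tfrac12\big)\ge\|z\|/\sqrt2,$$
so $\langle z/\|z\|,\bar v-\hat v\rangle\ge0.45$. The total probability is at most $0.013+11/D+Qe^{-D/10}$. This is at most $1/20$, because $Q\le D^2$ and $D$ is large. ∎

### B.4 Summing over Levels and Rescaling

**Proposition 1.** Under (3), for every randomized algorithm making at most $TQ/2$ queries there is a regular draw on which $\mathbb P(r^{\rm P}_\infty(\hat x)>1/100)\ge3/4$.

*Proof.* Fix the algorithm's random seed and treat its output as a final, unanswered point. Run it against a simulator that keeps a counter $j$, initially $1$. On receiving $x=(a,b,c)$, the simulator does the following.

1. While $j\le T$ and $\|b-b_j\|<1/4$, it increases $j$ by one.
2. If $j=T+1$, it stops. Otherwise we say that $x$ *settles* at $j$, and the simulator answers a query with $y^{(j)}(x)$.

*The simulation is accurate.* The event that the $t$-th point settles at $j$ is determined by levels $1,\dots,j$. On that event, so is the point itself. There are at most $D^3$ pairs $(t,j)$. By item 2 of Lemma 6, with probability at least
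$$1-9D^4e^{-\gamma^2D/4}\ge0.99$$
every point that settles at some $j$ is $j$-blind. The last inequality follows from (3) for large $C_0$.

*The simulator rarely stops.* Call level $j$ *short* if the counter enters and leaves it with fewer than $Q$ answers given in between. Condition on the entire draw except $v_{j,1},\dots,v_{j,N}$. This fixes whether the counter reaches $j$, the history at that moment, and the pending point.

From that moment, consider answering every query with $y^{(j)}$. Each answer can be computed from one query of the kind in Lemma 7, with $u_t=-\sqrt N\,b$. This continuation agrees with the simulator until the counter leaves $j$. List the vectors $b-b_{j-1}$ for its first $Q$ points, padding the queries and the list if the algorithm ends sooner. If level $j$ is short, one listed vector is at distance less than $1/4$ from $\bar v_j$. So each level is short with probability at most $1/20$.

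Reaching $T+1$ with at most $TQ/2$ answers requires at least $T/2$ short levels. By Markov's inequality, this has probability at most $1/10$.

*Conclusion.* With probability at least $0.88$, the draw is regular, the counter stays at most $T$, and every point is blind at the level where it settles. By item 1 of Lemma 6 and induction, the simulated run then equals the true run. Its output satisfies $\|b-b_T\|\ge1/4$, by the loop condition if it settles at $T$ and by blindness otherwise. Lemma 5 gives $r^{\rm P}_\infty(\hat x)>1/100$. Averaging over seeds and applying Fubini's theorem yields the required regular draw. ∎

*Proof of Theorem 2.* Set $A=200\varepsilon$ and $s=169A/(L_gL_y^2)$, and choose
$$N=\Big\lfloor\frac{G^2}{(390A)^2}\Big\rfloor,\qquad T=\min\Big\{N,\ \Big\lfloor\frac\Delta{4As}\Big\rfloor\Big\}.$$
For small $c_1$ we have $N\ge2$ and $T\ge1$, with $N=\Theta(G^2/\varepsilon^2)$ and $T=\Theta(B/\varepsilon^2)$. For large $C_1$, condition (3) holds. Define
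$$\tilde y(x)=\frac{sL_y}{13}\,y^*\Big(\frac xs\Big),\qquad\tilde f(x,y)=As\,f\Big(\frac xs,\frac{13y}{sL_y}\Big).$$

Recall that $f$ does not depend on its first argument. By Lemma 4, for a regular draw:

- $\tilde y$ is $L_y$-Lipschitz;
- $\tilde f$ has Lipschitz constant at most $390A\sqrt N/L_y\le L_f$;
- $\nabla\tilde f$ has Lipschitz constant at most $169A/(sL_y^2)=L_g$;
- the objective $AsF(x/s)$ has initial gap at most $4TAs\le\Delta$.

The residual $r^{\rm P}_\infty$ of the rescaled instance at $x$ is $A$ times that of the normalized instance at $x/s$, and $A/100=2\varepsilon$. Queries to the two instances are equivalent. Finally,
$$\frac{TQ}2=\Theta\Big(\frac{dG^2B}{\varepsilon^4\ln N}\Big)=\Omega\Big(\frac{dG^2B}{\varepsilon^4\ln(G/\varepsilon)}\Big).$$
Proposition 1 now gives the theorem, after decreasing $c_1$ if necessary. ∎
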